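# Spontaneous Symmetry Breaking in Deep Gaussian Processes: Canonical Layers and Depth without Augmentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood of a deep Gaussian process (DGP) cannot see a change of coordinates inserted between two layers. We show that the ordinary DGP posterior nevertheless selects one decomposition, and we compute it. Consider univariate regression with a smooth monotone truth $f^*$, any fixed depth $J$, and Matérn layers of half-integer regularity $\alpha$. The absolute slope of the $j$th hidden representation converges in measure, at a polynomial rate, to $c_j|f^{*\prime}|^{(\alpha^j-1)/(\alpha^J-1)}$, with explicit constants $c_j$. Above a threshold on $\alpha$ that does not depend on depth, the layers converge in $C^1$ up to translations and sign flips. The same slopes are selected for non-monotone truths when the hidden layers are constrained to be injective. We also find the exact leading constant of the log marginal likelihood, which determines the depth selected by the posterior. In dimension two or more the behavior changes: the first layer diverges under the fractional posterior.

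*Keywords: Gaussian processes, identifiability, marginal likelihood, Occam factor, representation learning*

## 1 Introduction

A deep Gaussian process prior draws independent Gaussian layers $\theta=(f_1,\dots,f_J)$ and uses
$$\mathcal C(\theta)=f_J\circ\cdots\circ f_1$$
as the regression function (Damianou and Lawrence, 2013). Much is known about how well the posterior estimates this function. Depth is used, however, so that the hidden layers can learn a representation. For a fixed truth, it has been unclear whether this representation converges at all.

The difficulty is that replacing $(f_j,f_{j+1})$ by $(S\circ f_j,\,f_{j+1}\circ S^{-1})$ preserves the likelihood for every invertible $S$. Zhu and Luo (2026) use translations $S$ to show that the ordinary posterior gives mass $O(\epsilon)$ to every $\epsilon$-ball of layer tuples. They then break the symmetry with a diverging penalty toward the identity map. They leave open the uniqueness of the resulting decomposition and the automatic selection of depth.

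We show that in one dimension the unpenalized posterior already breaks this infinite-dimensional symmetry. Write $G_j=f_j\circ\cdots\circ f_1$. For a smooth monotone truth, the posterior satisfies
$$|G_j'|\longrightarrow c_j\,|f^{*\prime}|^{\frac{\alpha^j-1}{\alpha^J-1}},\qquad 1\le j<J .$$
The limit does not depend on the design density, the noise level or the tempering of the likelihood. Our results are the following.

- **A canonical decomposition.** Theorems 4.1–4.3 prove this limit at every depth, for both standard and fractional posteriors. For sufficiently smooth kernels, the only remaining ambiguities are translations and sign flips.
- **Exact evidence and depth selection.** Theorem 4.1 gives the leading constant of the log marginal likelihood. Corollary 4.1 identifies the selected depth.
- **A dichotomy in dimension.** Theorem 5.1 shows that for $d\ge2$ the Lipschitz constant of the first layer grows polynomially in $n$, for every smooth nonconstant truth.

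**Related Literature.** Contraction theory for DGPs concerns the composed function (Finocchio and Schmidt-Hieber, 2023; Castillo and Randrianarisoa, 2025). Uncertainty over decompositions is studied by Ustyuzhaninov et al. (2020) and by Zhu and Luo (2026), the closest work to ours. Burdzy (1993) and Anderes and Chatterjee (2009) recover an inner map when the observed function is itself a random composition. There the roughness of the path records the map. Our truth is fixed and smooth, so it carries no such record. Learned representations have been characterized in a limit of infinite width and output dimension (Yang et al., 2023), and evidence-optimal depth has been computed for linear networks (Hanin and Zlokapa, 2023). We keep the nonlinear architecture fixed and let $n$ grow.

The selection mechanism is the Occam factor of MacKay (1992). Its local form for a single Gaussian field goes back to Bialek et al. (1996). Aurzada and Lifshits (2009) obtain sharp constants for small deviations of iterated self-similar processes around zero, where only the ranges of the inner layers matter. Around a nonconstant function, entire layers must be optimized and the noise of all layers interacts. We use classical eigenvalue bracketing, and the link between quantization and small balls from Dereich et al. (2003). The main new steps exclude irregular layers and give a sharp Gaussian comparison uniformly over the remaining ones.

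**Organization.** Section 2 defines the model. Section 3 solves the variational problem that defines the canonical layers. Section 4 states the posterior limits and their applications, and Section 5 treats higher dimensions. All proofs are in the supplementary material.

## 2 Model Definition and Preliminaries

### 2.1 Deep Gaussian Processes

Until Section 5, we observe $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ with
$$Y_i=f^*(X_i)+\sigma\xi_i .$$
The $X_i$ are i.i.d. with density $p$ on $[0,1]$, the $\xi_i$ are independent $N(0,1)$ variables independent of the design, and $\sigma$ is known.

Under the prior $\Pi$, the layers $f_j:\mathbb R\to\mathbb R$ are independent centered Matérn processes with covariances
$$\frac{v_j}{2\pi}\int_{\mathbb R}\frac{e^{i\omega(x-y)}}{(\lambda_j^2+\omega^2)^{s}}\,d\omega,\qquad s=\alpha+\tfrac12 .$$
The depth $J$ and the parameters $v_j,\lambda_j>0$ are fixed. Let $\Theta$ be the space of tuples, $G_0=\mathrm{id}$ and $F=G_J=\mathcal C(\theta)$. Put
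$$u(\theta)=\sigma^{-1}\big((F-f^*)(X_i)\big)_{i\le n},\qquad \mathcal L(u)=\langle u,\xi\rangle-\tfrac12|u|^2,\qquad Z_n(\mathcal S)=\int_{\mathcal S}e^{\rho\mathcal L(u(\theta))}\,\Pi(d\theta).$$
The $\rho$-posterior is $\Pi_\rho(\mathcal S\mid\mathcal D_n)=Z_n(\mathcal S)/Z_n(\Theta)$. For $\rho=1$ it is the standard posterior, and $Z_n(\Theta)$ is the marginal likelihood divided by the likelihood at the truth.

**Assumption 2.1 (Regularity).** The number $s\ge2$ is an integer, $p$ is positive and Lipschitz on $[0,1]$, and $f^*\in C^{s+1}[0,1]$. Either $0<\rho<1$, or $\rho=1$ and $\alpha\ge5/2$.

**Assumption 2.2 (Monotone truth).** The derivative $f^{*\prime}$ has no zero in $[0,1]$.

### 2.2 Function Spaces and Rates

The reproducing kernel Hilbert space (RKHS) $\mathcal H_j$ of layer $j$ is $H^s(\mathbb R)$, with
$$\|g\|_{\mathcal H_j}^2=v_j^{-1}\sum_{k=0}^s\binom sk\lambda_j^{2(s-k)}\|g^{(k)}\|_2^2. \tag{1}$$
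Let $\mathcal H=\bigoplus_j\mathcal H_j$. Set $a=\alpha$ if $\rho<1$ and $a=\alpha/2$ if $\rho=1$, so that $a>1$. Define
$$N=n^{1/(2s)},\qquad \delta=\frac{a-1}{6s}\in\Big(0,\frac16\Big),\qquad \epsilon_n^2=N^{-\delta}\ln n .$$
Constants $c,C>0$ do not depend on $n$ or $\theta$. "With high probability" (w.h.p.) means with probability tending to one under $f^*$. Posterior probabilities converge in probability under $f^*$.

## 3 The Occam Factor under Adjacent Symmetries

### 3.1 Local Roughness of a Decomposition

The following calculation motivates the definitions and is not used as a proof. Take a decomposition of $f^*$ with $|G_j'(x)|=\gamma_j$ and $\gamma_0=1$. A perturbation $\zeta_j$ of a hidden layer changes the output by about $(f^{*\prime}/G_j')\,\zeta_j\circ G_{j-1}$. Near $x$, the prior noise of all layers therefore reaches the output with spectrum $V|\omega|^{-2s}$, where
$$V(x;\gamma)=\sum_{j=1}^{J-1}v_j\,\gamma_{j-1}^{2\alpha}\,\frac{f^{*\prime}(x)^2}{\gamma_j^2}+v_J\gamma_{J-1}^{2\alpha}. \tag{2}$$
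We set $V=\infty$ if some $\gamma_j$ vanishes. A Gaussian prior with local spectrum $W(x)|\omega|^{-2s}$ should lose $N\mathcal E[W]$ in log evidence on a smooth truth, where
$$\mathcal E[W]=\frac{2s-\rho}{4s\sin(\pi/2s)}\int_0^1\Big(\frac{\rho\,p(x)W(x)}{\sigma^2}\Big)^{1/(2s)}dx .$$
Adjacent symmetries change $V$. Stretching a hidden coordinate damps the noise of the layer before it and roughens the noise of the layer after it.

### 3.2 The Canonical Decomposition

Define
$$\beta_j=\frac{\alpha^j-1}{\alpha^J-1},\qquad \pi_j=\alpha^{J-j}\beta_1,\qquad v_*=\prod_{j=1}^J\Big(\frac{v_j}{\pi_j}\Big)^{\pi_j},\qquad c_0=1,\quad c_j=c_{j-1}^\alpha\Big(\frac{v_j}{\pi_jv_*}\Big)^{1/2}.$$
Then $\sum_j\pi_j=1$ and $c_J=1$. Put
$$g_j=c_j|f^{*\prime}|^{\beta_j},\qquad G_j^*(x)=\int_0^xg_j,\qquad V_*=v_*|f^{*\prime}|^{2-2\beta_1},\qquad \mathcal E_J=\mathcal E[V_*].$$

**Proposition 3.1.** If $f^{*\prime}(x)\ne0$, then $V(x;\gamma)\ge V_*(x)$, with equality exactly when $\gamma_j=g_j(x)$ for all $j<J$. For each $\varepsilon>0$ there is $c>0$ such that, whenever $|f^{*\prime}(x)|\ge\varepsilon$,
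$$\frac{V(x;\gamma)}{V_*(x)}-1\ \ge\ c\min\Big\{1,\ \max_{j<J}(\gamma_j-g_j(x))^2\Big\}.$$

**Example 3.1 (Two layers).** For $J=2$,
$$g_1=\Big(\frac{v_1\,(f^{*\prime})^2}{\alpha v_2}\Big)^{1/(2\alpha+2)}.$$
The hidden layer stretches the input where the truth is steep.

**Example 3.2 (Many layers).** Since $\beta_j\le\alpha^{j-J}$, the oscillation of $\ln g_j$ is at most $\alpha^{j-J}$ times that of $\ln|f^{*\prime}|$. Early canonical layers are nearly affine, and the nonlinearity sits in the last few layers.

## 4 Layerwise Contraction and Depth Selection

### 4.1 General Theory

We measure the error of a representation by
$$\Delta(\theta)^2=\int_0^1\min\Big\{1,\ \max_{0\le j<J}\big(|G_j'(x)|-g_j(x)\big)^2\Big\}\,dx .$$

**Theorem 4.1 (Evidence and canonical slopes).** Let $J\ge1$. Under Assumptions 2.1 and 2.2, there is $M$ such that
$$\big|N^{-1}\ln Z_n(\Theta)+\mathcal E_J\big|\le M\epsilon_n^2\quad\text{w.h.p.},\qquad\text{and}\qquad \Pi_\rho\big(\Delta(\theta)>M\epsilon_n\mid\mathcal D_n\big)\to0 .$$

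The prior here has no truncation, rescaling or dependence on $n$. For smoother kernels the convergence is uniform.

**Theorem 4.2 (Contraction of the layers).** Suppose in addition that $\alpha\ge11/2$ if $\rho<1$, or $\alpha\ge19/2$ if $\rho=1$. There is $\kappa>0$, not depending on $J$, such that
$$\Pi_\rho\Big(\max_{j<J}\min_{\pm}\big\|G_j-G_j(0)\mp G_j^*\big\|_{C^1[0,1]}+\|F-f^*\|_{C^1[0,1]}>n^{-\kappa}\ \Big|\ \mathcal D_n\Big)\to0 .$$

Since $f_j=G_j\circ G_{j-1}^{-1}$, this determines each layer on the interval that its inputs visit, up to translations and sign flips of the hidden coordinates. These two ambiguities cannot be removed (Zhu and Luo, 2026, Example 3.4 and Corollary 3.1).

Monotonicity prevents the hidden layers from folding distant inputs together. In deformation models (Sampson and Guttorp, 1992), folding is often excluded directly. Let $\Theta_{\rm inj}$ be the event that $G_{J-1}$ is injective on $[0,1]$.

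**Theorem 4.3 (Non-monotone truths).** Let Assumption 2.1 hold and let $f^{*\prime}\neq0$ almost everywhere. Then $N^{-1}\ln Z_n(\Theta_{\rm inj})\to-\mathcal E_J$ in probability. Under the prior $\Pi(\cdot\mid\Theta_{\rm inj})$, the $\rho$-posterior mass of $\{\Delta(\theta)>t\}$ tends to zero for every $t>0$.

### 4.2 Applications of the General Theory

**Depth selection.** Let all layers have the same $v_j$, and put
$$J^\circ(x)=\frac{2(\alpha-1)}{\ln\alpha}\,\ln\frac1{|f^{*\prime}(x)|}.$$

**Corollary 4.1.** Let Assumptions 2.1 and 2.2 hold. The sequence $(\mathcal E_J)_{J\ge1}$ has one minimizer or two consecutive minimizers. They lie between $\max\{1,\lfloor\min J^\circ\rfloor\}$ and $\max\{1,\lceil\max J^\circ\rceil\}$. Under any fixed prior on depth with finite support, the posterior of $J$ concentrates on the minimizers of $\mathcal E_J$ within that support.

For $f^*(x)=bx$ with small $b>0$, the optimal depth is within one of $2(\alpha-1)\ln(1/b)/\ln\alpha$. A linear truth can thus make the evidence prefer an arbitrarily deep model. Selection of a large depth is therefore not by itself a sign of compositional structure.

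**Weak augmentation.** Zhu and Luo (2026) multiply the prior by $\exp\{-\sum_{j<J}\eta_{j,n}\|f_j-\mathrm{id}\|\}$, with a Lebesgue norm on a fixed compact set.

**Corollary 4.2.** Under Assumptions 2.1 and 2.2, if $\max_j\eta_{j,n}=o(N)$, then $\Delta(\theta)\to0$ under the augmented posterior as well.

## 5 Failure of Layerwise Contraction in Higher Dimensions

Now let the inputs have a density bounded below on $[0,1]^d$. Let the hidden layers map $\mathbb R^d$ to $\mathbb R^d$, and let $f_J$ be scalar. All coordinates are independent centered isotropic Matérn processes of regularity $\alpha>1$.

**Theorem 5.1.** Let $d\ge2$, $J\ge2$ and $0<\rho<1$. Let $f^*\in C^\infty(\mathbb R^d)$ be nonconstant on $[0,1]^d$. There is $\kappa>0$ such that
$$\Pi_\rho\big(f_1\text{ is }n^\kappa\text{-Lipschitz on }[0,1]^d\mid\mathcal D_n\big)\to0 .$$

Thus no $C^1$ limit exists, even modulo rigid motions. When $d\geq2$, the first layer can map the inputs into a long thin tube. This damps its own noise, while the later layers pay only a one-dimensional cost.

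## 6 Conclusion

**What the hidden layers learn.** In one dimension, the posterior chooses the decomposition that transmits the least prior noise to the output. This choice is unique and explicit, and its cost determines the selected depth.

**What remains open.** We do not claim that $\epsilon_n$ is optimal. Below the thresholds of Theorem 4.2, we prove convergence of slopes only in measure. Our truths are smoother than the prior, and rougher truths may select other warps. We also do not identify the limit for non-monotone truths when folding is allowed.

## References

Anderes, E. and S. Chatterjee (2009). Consistent estimates of deformed isotropic Gaussian random fields on the plane. *Ann. Statist.* 37, 2324–2350.

Aurzada, F. and M. Lifshits (2009). On the small deviation problem for some iterated processes. *Electron. J. Probab.* 14. arXiv:0806.2559.

Bialek, W., C. Callan, and S. Strong (1996). Field theories for learning probability distributions. *Phys. Rev. Lett.* 77.

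Bogachev, V. (1998). *Gaussian Measures*. AMS.

Burdzy, K. (1993). Some path properties of iterated Brownian motion. *Seminar on Stochastic Processes 1992*, 67–87.

Castillo, I. and T. Randrianarisoa (2025). Deep horseshoe Gaussian processes. arXiv:2403.01737.

Damianou, A. and N. Lawrence (2013). Deep Gaussian processes. *AISTATS*.

Dereich, S., F. Fehringer, A. Matoussi, and M. Scheutzow (2003). On the link between small ball probabilities and the quantization problem for Gaussian measures on Banach spaces. *J. Theoret. Probab.* 16.

Finocchio, G. and J. Schmidt-Hieber (2023). Posterior contraction for deep Gaussian process priors. *JMLR* 24.

Hanin, B. and A. Zlokapa (2023). Bayesian interpolation with deep linear networks. *PNAS* 120.

Laurent, B. and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* 28.

MacKay, D. (1992). Bayesian interpolation. *Neural Comput.* 4.

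Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48.

Sampson, P. and P. Guttorp (1992). Nonparametric estimation of nonstationary spatial covariance structure. *JASA* 87.

Ustyuzhaninov, I. et al. (2020). Compositional uncertainty in deep Gaussian processes. *UAI*.

Yang, A., M. Robeyns, E. Milsom, B. Anson, N. Schoots, and L. Aitchison (2023). A theory of representation learning gives a deep generalisation of kernel methods. *ICML*.

Zhu, Y. and H. Luo (2026). Canonical layer inference for deep Gaussian processes via symmetry-breaking augmentation. arXiv:2610.23842.

---

# SUPPLEMENTARY MATERIAL

## A Preliminaries

### A.1 Standard Facts

Let $\nu$ be a centered Gaussian measure and $\mathcal K$ a symmetric convex set. For (F1) and (F2), see Bogachev (1998).

- **(F1)** The map $z\mapsto\nu(z+\mathcal K)$ is even and log-concave. Decreasing the covariance of $\nu$ increases $\nu(\mathcal K)$. For $g$ in the RKHS, $\nu(g+\mathcal K)\ge e^{-\|g\|^2/2}\nu(\mathcal K)$.
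- **(F2)** If $\nu(\mathcal A)\ge1/2$, the sum of $\mathcal A$ and the RKHS ball of radius $t$ has mass at least $1-e^{-t^2/2}$.
- **(F3)** If $0\preceq A\preceq1$, then $\xi^\top A\xi\le\operatorname{tr}A+2\sqrt{t\operatorname{tr}A}+2t$ with probability at least $1-e^{-t}$ (Laurent and Massart, 2000).
- **(F4)** For symmetric convex sets, $\nu(\bigcap_k\mathcal K_k)\ge\prod_k\nu(\mathcal K_k)$ (Royen, 2014).
- **(F5)** If a polynomial $P$ of bounded degree satisfies $|P|\le t$ on a subset of an interval $I$ of measure $|I|/2$, then $|P^{(k)}|\le Ct|I|^{-k}$ on $I$. This combines the Remez and Markov inequalities.
- **(F6)** Let $T_1,T_2$ be bounded linear maps from Hilbert spaces to $\mathbb R^n$. If the $T_1$-image of the unit ball contains the $T_2$-image, then $T_1T_1^*\succeq T_2T_2^*$. This follows by comparing support functions.

### A.2 Scales and a Trace Formula

Set
$$w=1/\lceil N^\delta\rceil,\qquad h=1/\lceil Nw^2\rceil,\qquad q=wh .$$
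Cut $[0,1]$ into *blocks* $I$ of length $h$. Cut each block into *cells* $Q$ of length $q$, with midpoints $x_Q$. We always take $n$ large, and we use
$$n=N^{2\alpha+1},\qquad N^{1-a}\asymp w^{6\alpha+3},\qquad \sqrt N\,w^3\to\infty,\qquad 1/q\asymp Nw,\qquad \epsilon_n^2\asymp w\ln n. \tag{3}$$

With high probability, the empirical distribution function of the design is uniformly within $\varpi=n^{-1/2}\ln n$ of the true one. Whenever we fix the design, we assume that this holds.

For a matrix $\Sigma\succeq0$, define
$$\Phi(\Sigma)=\ln\det(1+\rho\Sigma),\qquad A_\Sigma=\rho^2\Sigma(1+\rho\Sigma)^{-1},\qquad \Psi(\Sigma)=\tfrac12\big(\Phi(\Sigma)-\operatorname{tr}A_\Sigma\big).$$
Then $\Psi(\Sigma)=\operatorname{tr}\psi(\Sigma)$, where $\psi(t)=\frac12\big[\ln(1+\rho t)-\rho^2t/(1+\rho t)\big]$. This function satisfies $0\le\psi'(t)\le1/(1+t)$ and $\psi(t)\ge c\min(t^2,1)$.

Give $H_0^s(Q)$ the norm $\|e^{(s)}\|_2$ and extend its elements by zero. Let $T_Qe=(e(X_i)/\sigma)_{i\le n}$. For a function $W$ equal to $W_Q\ge0$ on each cell $Q$, put
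$$\Gamma_W=\sum_QW_Q\,T_QT_Q^* .$$
This matrix is block diagonal, with one diagonal block for each cell.

**Lemma A.1.** Uniformly over $W$ whose nonzero values lie in a fixed compact subset of $(0,\infty)$,
$$\Psi(\Gamma_W)=N\mathcal E[W]+O(Nw\ln n),\qquad \Phi(\Gamma_W)\le CN .$$

*Proof.* Fix a cell with $W_Q>0$. Let $\omega_k^{2s}$ be the $k$th min-max value of $\|e^{(s)}\|_2^2/\|e\|_2^2$ on $H_0^s(Q)$. This space has codimension at most $s$ in the $H^s$-closure of the span of the sine basis of $Q$. Hence
$$\pi k/q\le\omega_k\le\pi(k+s)/q .$$
Integration by parts and interpolation give
$$\Big|\frac1n\sum_ie(X_i)^2-p(x_Q)\|e\|_2^2\Big|\le Cq\|e\|_2^2+2\varpi\|e\|_2\|e'\|_2,\qquad \|e'\|_2\le\|e\|_2^{1-1/s}\|e^{(s)}\|_2^{1/s}.$$
Apply these bounds on the span of the first $k$ eigenfunctions, and on the orthogonal complement of the first $k-1$. By the min-max principle, the $k$th eigenvalue $\hat t_k$ of $W_QT_Q^*T_Q$ satisfies
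$$|\hat t_k-t_k|\le C(q+\varpi\omega_k)\,t_k,\qquad t_k=nW_Q\,p(x_Q)\,\sigma^{-2}\omega_k^{-2s}.$$
When $t_k\ge1$ we have $\omega_k\le CN$, so the relative error is $o(1)$. Therefore
$$\sum_k|\psi(\hat t_k)-\psi(t_k)|\le C\sum_k(q+\varpi\omega_k)\min(t_k,1)\le CNq(q+\varpi N)=o(1).$$
By monotonicity,
$$\sum_k\psi(t_k)=\frac q\pi\int_0^\infty\psi\big(nW_Qp(x_Q)\sigma^{-2}\omega^{-2s}\big)\,d\omega+O(\ln n).$$
Evaluate the integral using
$$\int_0^\infty\ln(1+\omega^{-2s})\,d\omega=2s\int_0^\infty\frac{d\omega}{1+\omega^{2s}}=\frac{\pi}{\sin(\pi/2s)},$$
and sum over the $O(Nw)$ cells. The same argument applies to $\ln(1+\rho t)$. ∎

### A.3 A Gaussian Comparison

**Lemma A.2.** Fix the design, a set $\mathcal S\subset\Theta$ and a matrix $\Sigma\succeq0$. Let $U(\theta)\in\mathbb R^n$ be Gaussian under $\Pi$, with any mean and with covariance at least $\Sigma$. Let $D$ be a diagonal matrix with entries in $[0,1]$ that commutes with $\Sigma$. Suppose $|Du(\theta)-U(\theta)|\le R$ on $\mathcal S$. Then, with probability at least $1-2e^{-t}$ over $\xi$,
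$$\ln Z_n(\mathcal S)\le-\Psi(\Sigma)+w\Phi(\Sigma)+(R^2+3t)/w .$$

*Proof.* Put $A=A_\Sigma$ and $M=\rho-\rho^2(1+A)^{-1}$. Then $0\preceq M\preceq1$ and $(1+A)(1+M\Sigma)=1+\rho\Sigma$. A Gaussian integral gives
$$\mathbb E_\xi\,e^{\rho\mathcal L(u)-\xi^\top A\xi/2}=\det(1+A)^{-1/2}e^{-u^\top Mu/2}. \tag{4}$$
Since $D$ commutes with $M$, on $\mathcal S$ we have
$$u^\top Mu\ge(Du)^\top M(Du)\ge(1-w)U^\top MU-R^2/w .$$
Whatever the mean of $U$, we have $\int e^{-U^\top MU/2}d\Pi\le\det(1+M\Sigma)^{-1/2}$. By Jensen's inequality,
$$\mathbb E_\xi\big[Z_n(\mathcal S)e^{-\xi^\top A\xi/2}\big]\le\exp\Big\{\frac{R^2}{2w}-\frac{1-w}2\Phi(\Sigma)\Big\}.$$
Apply Markov's inequality at level $e^{-t}$. By (F3), $\xi^\top A\xi\le(1+w)\operatorname{tr}A+3t/w$ with probability at least $1-e^{-t}$. Since $\operatorname{tr}A\le\Phi(\Sigma)$, the claim follows. ∎

## B The Variational Problem and the Lower Bound

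*Proof of Proposition 3.1.* Assume that all $\gamma_j$ are positive. Put $\gamma_J=|f^{*\prime}(x)|$ and $b_j=v_j\gamma_{j-1}^{2\alpha}\gamma_J^2/\gamma_j^2$, so that $V=\sum_{j\le J}b_j$. Since $\pi_j=\alpha\pi_{j+1}$, the product $\prod_j(b_j/\pi_j)^{\pi_j}$ telescopes to $V_*$. Hence
$$\ln\frac V{V_*}=\sum_j\pi_j\ln\frac{\pi_j}{b_j/V}.$$
This is a Kullback–Leibler divergence, and it vanishes exactly when $b_j=\pi_jV_*$ for all $j$. These equations read
$$\gamma_j^2=\gamma_{j-1}^{2\alpha}\,\gamma_J^{2\beta_1}\,v_j/(\pi_jv_*).$$
Their unique solution is $\gamma_j=g_j(x)$, because $\beta_j=\alpha\beta_{j-1}+\beta_1$.

If $V/V_*\le1+t$ with $t$ small, Pinsker's inequality gives $b_j=\pi_jV_*(1+O(\sqrt t))$. Induction on $j$ then gives $\gamma_j=g_j(x)(1+O(\sqrt t))$, which proves the last claim. ∎

**Proposition B.1.** Let Assumption 2.1 hold. Let $\gamma_1,\dots,\gamma_{J-1}\in C^s[0,1]$ be positive, and put $V(x)=V(x;\gamma(x))$. Then w.h.p.
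$$\ln Z_n(\Theta_{\rm inj})\ge-N\mathcal E[V]-CNw\ln n .$$

*Proof.* Put $\bar G_j(x)=\int_0^x\gamma_j$ for $j<J$, and $\bar G_J=f^*$. Let $\bar f_j$ be a compactly supported $C^{s+1}$ extension of $\bar G_j\circ\bar G_{j-1}^{-1}$, so that $\bar\theta=(\bar f_j)\in\mathcal H$. Define
$$K\zeta=\sum_{j<J}\frac{f^{*\prime}}{\gamma_j}\,\zeta_j\circ\bar G_{j-1}+\zeta_J\circ\bar G_{J-1},\qquad U=\big(K\zeta(X_i)/\sigma\big)_{i\le n}.$$
Fix the design, and let $\Sigma$ be the covariance of $U$ for $\zeta\sim\Pi$.

*Step 1: the linearized evidence.* Consider those $\zeta\in\mathcal H$ for which $\zeta_j$ and its first $s-1$ derivatives vanish at the $\bar G_{j-1}$-images of all cell endpoints. They form a subspace of codimension $O(1/q)$. On it, $K\zeta|_Q\in H_0^s(Q)$ and
$$\|(K\zeta)^{(s)}\|_{L^2(Q)}^2\le(1+Cq)\,V(x_Q)\sum_jv_j^{-1}\|\zeta_j^{(s)}\|^2_{L^2(\bar G_{j-1}(Q))}.$$
Indeed, Cauchy–Schwarz and a change of variables bound the terms containing $\zeta_j^{(s)}$, with constant (2) because $2s-1=2\alpha$. By Poincaré's inequality, the remaining terms have relative size $O(q)$.

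By (F6), $\Sigma$ is at most $\Gamma_W$ plus a matrix of rank $O(1/q)$, where $W_Q=(1+Cq)V(x_Q)$. Since $\|\Sigma\|\le Cn$, eigenvalue interlacing and Lemma A.1 give $\Psi(\Sigma)\le N\mathcal E[V]+CNw\ln n$.

The variable
$$\ln\int e^{\rho\mathcal L(U)}d\Pi=\tfrac12\big(\xi^\top A_\Sigma\xi-\Phi(\Sigma)\big)$$
has mean $-\Psi(\Sigma)$ and variance $\frac12\operatorname{tr}A_\Sigma^2\le C\Psi(\Sigma)\le CN$. Hence w.h.p.
$$\ln\int e^{\rho\mathcal L(U)}d\Pi\ge-N\mathcal E[V]-CNw\ln n. \tag{5}$$

*Step 2: localization.* Let $\nu_\xi$ be the probability measure proportional to $e^{\rho\mathcal L(U)}\Pi$. It is the shift of a centered Gaussian measure $\nu_0$ by a vector $m_\xi$ that is linear in $\xi$.

In the standard coordinate belonging to an eigenvalue $t$ of $\Sigma$, the variance of $\nu_0$ is $1/(1+\rho t)$. The variance of $m_\xi$ is the smaller number $\rho^2t/(1+\rho t)^2$. There is therefore an independent centered Gaussian $m'$ such that $m_\xi+m'$ and $m_\xi-m'$ both have law $\nu_0$.

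Let $T$ be a compact interval whose interior contains every $\bar G_j([0,1])$. Take $\alpha'\in(1,\alpha)$, and let $\mathcal B$ be the set of $\zeta$ whose components have $C^{\alpha'}(T)$ norm at most $\ln n$. By (F1), $\nu_0(\mathcal B)\ge\Pi(\mathcal B)\to1$.

By the entropy bound for Hölder balls, $\mathcal B$ splits into $\exp\{C(h^{-\alpha}\ln n)^{1/\alpha'}\}$ pieces of uniform diameter at most $h^\alpha$ on $T$. For $\alpha'$ close to $\alpha$, there are at most $e^{Nw}$ pieces. Put
$$\mathcal K=2\mathcal B\cap\{\zeta:\max_j\sup_T|\zeta_j|\le h^\alpha\}.$$
With probability tending to one, a draw $z\sim\nu_0$ lies in a piece of mass at least $e^{-2Nw}$. That piece is contained in $z+\mathcal K$. Apply this to $z=m_\xi\pm m'$. Evenness and log-concavity in (F1) give, w.h.p.,
$$\nu_\xi(\mathcal K)=\nu_0(m_\xi+\mathcal K)\ge e^{-2Nw}. \tag{6}$$

*Step 3: the nonlinear remainder.* On $\mathcal K$, interpolation gives $\sup_T|\zeta_j'|\le Ch^{\alpha-\alpha/\alpha'}\ln n\to0$. Hence $\bar\theta+\mathcal K\subset\Theta_{\rm inj}$. Taylor expansion, one layer at a time, gives
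$$\|\mathcal C(\bar\theta+\zeta)-f^*-K\zeta\|_\infty\le Ch^{2\alpha-\alpha/\alpha'}\ln n .$$
By (3), $h^{2\alpha-1}\le CN^{-\alpha}w^{2\alpha+5}$. For $\alpha'$ close to $\alpha$, we thus have $u(\bar\theta+\zeta)=U+R$ with $|R|\le w\sqrt N$.

Let $\Xi(\zeta)\sim N(0,\|\bar\theta\|_{\mathcal H}^2)$ be the Paley–Wiener functional of $\bar\theta$, and put $S=\Xi-\rho\langle R,\xi-U\rangle$. The Cameron–Martin formula gives
$$Z_n(\bar\theta+\mathcal K)\ge e^{-C-Nw^2}\int_{\mathcal K}e^{\rho\mathcal L(U)-S}\,d\Pi. \tag{7}$$
For every real $b$,
$$\mathbb E_\xi\,e^{\rho\mathcal L(U)-b\langle R,\xi-U\rangle}=e^{-\rho(1-\rho)|U|^2/2+b(1-\rho)\langle R,U\rangle+b^2|R|^2/2}\le e^{b^2|R|^2/(2\rho)}.$$
Take $b=\rho/w$. Markov's inequality gives $\int_{\mathcal K}e^{\rho\mathcal L(U)+S/w}d\Pi\le e^{2N}$ w.h.p.

Let $\nu=\nu_\xi(\cdot\mid\mathcal K)$. By (5) and (6), $\int e^{S/w}d\nu\le e^{CN}$. Jensen's inequality gives first $\int S\,d\nu\le CNw$ and then $\int e^{-S}d\nu\ge e^{-CNw}$. Combining this with (5)–(7) proves the bound, already for $Z_n(\bar\theta+\mathcal K)$. ∎

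## C The Upper Bound

We treat two cases together, both under Assumption 2.1.

- **Case M:** Assumption 2.2 holds and $\Theta_0=\Theta$.
- **Case I:** $\Theta_0=\Theta_{\rm inj}$.

Fix $\varepsilon>0$ and $C_0>0$. Constants may depend on both. Put $V_\theta(x)=V(x;(|G_j'(x)|)_{j<J})$, $V^+=2\max V_*$, and
$$\mathcal E^\varepsilon(\theta)=\mathcal E\big[\min(V_\theta,V^+)\,\mathbf 1\{|f^{*\prime}|\ge2\varepsilon\}\big].$$

**Proposition C.1.** With high probability, simultaneously for all measurable $\mathcal S\subset\Theta_0$,
$$Z_n(\mathcal S)\le e^{-C_0N}+\exp\Big\{-N\inf_{\theta\in\mathcal S}\mathcal E^\varepsilon(\theta)+CNw\ln n\Big\}.$$

Call a nonrandom set, which may depend on $n$, *negligible* if its $Z_n$-mass is at most $e^{-2C_0N}$ w.h.p. Since $\mathbb Ee^{\rho\mathcal L}\le1$, prior mass at most $e^{-3C_0N}$ is sufficient. We will discard a bounded number of negligible sets.

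### C.1 A Priori Bounds

**Lemma C.1.** Outside a negligible set, the following hold.

1. $\int_0^1\min\{1,(F-f^*)^2\}\le CN^{-2a}$.
2. $|f_j|+|f_j'|\le C\sqrt N$ on $[-n,n]$, for every $j$.
3. There are functions $\phi_j$ with $\|\phi_j\|_2^2\le CN$ such that, for every interval $T\subset[-n,n]$ with $|T|\ge n^{-J}$,
$$\operatorname{osc}_Tf_j^{(s-1)}\le|T|^{1/2}\big(\ln n+\|\phi_j\|_{L^2(T)}\big).$$

*Proof.* Put $\tau=N^{-\alpha}$ and $m=\rho-\rho^2/(1+\tau)\asymp N^{2a-2\alpha}$. Apply the Gaussian integral (4) with the scalar $\tau$ in place of $A$, and average over the design. This gives
$$(1+\tau)^{n/2}\,\mathbb E\,e^{\rho\mathcal L(u)-\tau|\xi|^2/2}=\Big(\int e^{-m(F-f^*)^2/(2\sigma^2)}p\Big)^n\le\exp\Big\{-cnm\int\min\{1,(F-f^*)^2\}\Big\}.$$
We have $nmN^{-2a}\asymp N$. Also $\tau|\xi|^2-n\ln(1+\tau)\le N$ w.h.p., because $n\tau^2=N$. Markov's inequality proves part 1.

The stationary Gaussian process $f_j^{(s-1)}$ has increment variance at most $C|x-y|$. Chaining, Gaussian concentration and a union bound over polynomially many intervals show that, with prior probability at least $1/2$, part 3 holds with $\phi_j=0$ and $|f_j|+|f_j'|\le\ln n$ on $[-n,n]$.

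By (F2), outside a negligible set, $f_j$ is the sum of such a function and some $g$ with $\|g\|_{H^s}\le C\sqrt N$. Sobolev embedding gives part 2. Cauchy–Schwarz gives part 3 with $\phi_j=g^{(s)}$. ∎

### C.2 Most Blocks Are Regular

Set
$$\eta=N^{-a}w^{-1/2},\qquad B=w^{-3/2},\qquad r=w^{2\alpha+4}.$$
By (3), $\eta/h\asymp w^{6\alpha+9/2}$. Hence
$$\frac\eta h+h+Br=o(w),\qquad \frac{\eta\,w^{-3\alpha}\ln n}{rh}\to0,\qquad h^\alpha B^2r\asymp wN^{-\alpha}. \tag{8}$$

For a block $I$, put $T_j=G_j(I)$ and $\ell_j=|T_j|$. Let $\mathcal G=\{x:|F(x)-f^*(x)|\le\eta\}$. The block is *active* if $|f^{*\prime}|\ge\varepsilon$ on it. It is *$0$-regular* if it is active and $|I\setminus\mathcal G|\le h/\ln n$. It is *$j$-regular* if it is $(j-1)$-regular and satisfies
$$\text{(R1)}\quad\operatorname{osc}_{T_{j-1}}f_j^{(s-1)}\le B\,\ell_{j-1}^{1/2},\qquad\qquad\text{(R2)}\quad\ell_{j-1}^\alpha\le r\,\ell_j .$$
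We call $J$-regular blocks *regular*.

*Block units* are the affine coordinates in which each $T_j$ is $[0,1]$. Let $P_j$ be the Taylor polynomial of $f_j$ of degree $s-1$ at the left endpoint of $T_{j-1}$. On a $j$-regular block, in block units,
$$\|f_j-P_j\|_{C^1[0,1]}\le CB\,\ell_{j-1}^\alpha/\ell_j\le CBr. \tag{9}$$
In these units $f_j$ maps $[0,1]$ onto itself, so $P_j$ has bounded coefficients. The same holds for the earlier layers. In the original coordinates, it follows that
$$|G_j'|\le C\ell_j/h\quad\text{on every }j\text{-regular block}. \tag{10}$$

**Lemma C.2.** For $\theta\in\Theta_0$ outside a bounded number of negligible sets, the active blocks that are not regular have total length at most $Cw\ln n$.

*Proof.* Assume the conclusions of Lemma C.1. Part 1 gives $|[0,1]\setminus\mathcal G|\le Cw$. Hence $O(Nw^3\ln n)$ active blocks fail to be $0$-regular. It suffices to prove the same bound for the number of blocks lost in passing from $j-1$ to $j$.

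*Step 1: separated subfamilies.* A $0$-regular block has $\ell_J\ge ch$. Part 2 then gives $n^{-J}\le\ell_i\le C\sqrt N$ for all $i$. These lengths fall into $O(\ln n)$ dyadic classes.

Each point lies in at most two of the sets $G_{j-1}(I\cap\mathcal G)$. In Case I this follows from injectivity. In Case M the value $G_{j-1}(x)$ determines $F(x)$, and hence locates $x\in\mathcal G$ to within $C\eta=o(h)$.

For a $(j-1)$-regular block, (10) shows that $G_{j-1}(I\cap\mathcal G)$ fills at least half of $T_{j-1}$. Among such blocks with $\ell_{j-1}\in[\ell,2\ell)$, each $T_{j-1}$ is therefore within distance $\ell$ of a bounded number of the others.

Consequently, any $k$ blocks that are $(j-1)$-regular contain a *separated* family of size at least $ck/\ln n$. By this we mean that, for one dyadic $\ell$, the intervals $T_{j-1}$ have lengths in $[\ell,2\ell)$ and mutual distances at least $\ell$.

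*Step 2: failure of (R1).* By part 3 of Lemma C.1, each failure forces $\|\phi_j\|_{L^2(T_{j-1})}\ge B/2$. A separated family thus contains at most $CN/B^2=CNw^3$ failures. Step 1 gives the required bound.

*Step 3: failure of (R2).* We show that the existence of a separated family of $m=\lceil Nw^3\rceil$ failures is negligible. For such a family, $\ell\le C\sqrt N/m\le1$. Each of its blocks has $\ell_j<L:=(2\ell)^\alpha/r$. Hence $T_j$ lies in an interval $S_I=[kL,(k+2)L]$, where $k$ is an integer with $|k|\le n^{J+1}$.

Condition on all layers except $f_j$. There are at most $\exp(Ch^{-1}\ln n)=e^{o(N)}$ choices of $\ell$, the family and the intervals $S_I$. Fix a choice for which the family is separated and $G_{j-1}$ satisfies (10) on its blocks. These two conditions do not involve $f_j$. Let $\Omega$ be the event that every block of the family is $0$-regular with $T_j\subset S_I$.

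Put $F_{>j}=f_J\circ\cdots\circ f_{j+1}$, which is the identity if $j=J$. For $x\in I$, let
$$A_x=\{y\in S_I:|F_{>j}(y)-f^*(x)|\le\eta\}.$$
Since $|f^{*\prime}|\ge\varepsilon$ on $I$, Fubini's theorem gives $\int_I|A_x|\,dx\le C_1\eta L$. This uses no regularity of $F_{>j}$. Call $x$ *successful* if
$$|A_x|\le C_1\eta L\,h^{-1}\ln n\qquad\text{and}\qquad f_j(G_{j-1}(x))\in A_x .$$
On $\Omega$, the unsuccessful points of each block have measure at most $2h/\ln n$.

In each $T_{j-1}$, choose $w^{-3}$ points spaced $\ell w^3$ apart. By (10), there are intervals in $I$ of length $chw^3$, one at a preimage of each point, whose $G_{j-1}$-images are at least $\ell w^3/2$ apart. Draw an independent uniform point from each interval. Over the whole family, this gives $m'=mw^{-3}\ge N$ points. On $\Omega$, Markov's inequality shows that at least half of them are successful with probability at least $1/2$.

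Now fix the points, and let $y$ be one of their images. A bump function equal to one at $y$ and zero at the other images has squared RKHS norm at most $C(\ell w^3)^{-2\alpha}$. The conditional variance of $f_j(y)$, given the values at the other images, is at least the reciprocal of this squared norm. The conditional probability of a success is therefore at most
$$C\,\frac{\eta L\,h^{-1}\ln n}{(\ell w^3)^\alpha}\le C\,\frac{\eta\,w^{-3\alpha}\ln n}{rh}=:\vartheta_n,$$
and $\vartheta_n\to0$ by (8). Thus $\Omega$ has conditional prior probability at most $2\cdot2^{m'}\vartheta_n^{m'/2}$. After the union bound over choices, this is still smaller than $e^{-3C_0N}$. ∎

**Lemma C.3.** On a regular block $I$, we have $\ell_J\asymp h$, all $\ell_j\le1$, $|G_j'|\asymp\ell_j/h$, and
$$\sup_I|F'-f^{*\prime}|+h^{-1}\sup_I|F-f^*|=o(w). \tag{11}$$

*Proof.* By (9), $F$ is within $CBr$ of the polynomial $P=P_J\circ\cdots\circ P_1$, in $C^1$ and in block units. Let $P_0$ be a tangent line of $f^*$ at a point of $I$. In the original coordinates, $|P-P_0|\le C(\eta+h^2+\ell_JBr)$ on $I\cap\mathcal G$. By (F5),
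$$\sup_I|F-f^*|+h\sup_I|F'-f^{*\prime}|\le C(\eta+h^2+\ell_JBr).$$
This gives $\ell_J\le Ch+o(\ell_J)$, so $\ell_J\le Ch$. Then (8) gives (11), and hence $\ell_J\asymp h$.

In block units, the derivatives of the layers are bounded above and their product is bounded away from zero. Each is therefore bounded away from zero. Finally, $\ell_j\le1$ follows from (R2) by backward induction. ∎

### C.3 Proof of Proposition C.1

Discard the negligible sets above. They contribute at most $e^{-C_0N}$.

*Step 1: classes.* On a regular block, the endpoints of the $T_j$ and the coefficients of the $P_j$ are bounded by a power of $n$. Round them to multiples of $n^{-C_2}$, where $C_2$ is a large constant. Put two tuples in the same class if they have the same regular blocks and the same rounded values. There are at most $e^{t}$ classes, where $t=CNw^2\ln n$. The classes do not depend on the data.

Fix a class and one representative of it. On a regular block $I$, let $\bar P_j$ and $\bar\ell_j$ be the polynomials and lengths of the representative. Put
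$$\bar G_j=\bar P_j\circ\cdots\circ\bar P_1,\qquad \bar G_0=\mathrm{id},\qquad \bar r=\max_j\bar\ell_{j-1}^{\,\alpha}/\bar\ell_j,\qquad \varrho=B\bar r .$$
We have $n^{-C}\le\bar r\le r$, so $\varrho=o(w)$.

Use the block units of the representative. If $C_2$ is large enough, (9) shows that every $\theta$ in the class satisfies $\|f_j-\bar P_j\|_{C^1(T_{j-1})}\le C\varrho$. Hence $\|G_j-\bar G_j\|_{C^1}\le C\varrho$. In the original coordinates, Lemma C.3 gives, on $I$,
$$|\bar G_j'|\asymp\bar\ell_j/h,\qquad |\bar G_j^{(k)}|\le C\bar\ell_jh^{-k}\quad(k\ge1),\qquad G_j'/\bar G_j'=1+o(w). \tag{12}$$

Obtain $I^\circ$ from $I$ by deleting its first and last cell, and call the remaining cells *retained*. Obtain $I^\bullet$ by deleting half a cell at each end. Since $\varrho=o(w)$, we have $\bar G_j(I^\circ)\subset G_j(I^\bullet)$.

For $j<J$, the sets $G_j(I^\bullet)$ of distinct regular blocks are disjoint. In Case I this follows from injectivity. In Case M it holds because (11) places $F(I^\bullet)$ in the interior of $f^*(I)$. Thus the sets $\bar G_j(I^\circ)$ are disjoint as well.

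*Step 2: linearization.* Put $e_j=G_j-\bar G_j$. On $I^\circ$, both $G_{j-1}$ and $\bar G_{j-1}$ take values in $T_{j-1}$. In block units,
$$e_j=\bar P_j'(\bar G_{j-1})\,e_{j-1}+(f_j-\bar P_j)\circ\bar G_{j-1}+O(\varrho^2).$$
Iterating and returning to the original coordinates gives $|F-F^{\rm lin}|\le Ch\varrho^2$ on $I^\circ$, where
$$F^{\rm lin}=\bar G_J+\sum_{j=1}^J\frac{\bar G_J'}{\bar G_j'}\,(f_j-\bar P_j)\circ\bar G_{j-1}.$$
This formula defines an affine function of $\theta$ on all of $\Theta$.

Put $\bar b_j=v_j|\bar G_{j-1}'|^{2\alpha}(\bar G_J'/\bar G_j')^2$ and $\bar V=\sum_j\bar b_j$. By (11) and (12),
$$\bar V\asymp\bar r^2h^{2-2\alpha}\ \text{ on }I,\qquad \bar V(x_Q)=(1+O(w))\,V_\theta(x)\ \text{ for }x\in Q\subset I. \tag{13}$$
Proposition 3.1 bounds $\bar V$ below by a positive constant, but $\bar V$ may be very large. We damp such blocks by the factor
$$D_I=\min\big\{1,(V^+/\min_I\bar V)^{1/2}\big\}.$$
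Then $\min(\bar V,V^+)\le D_I^2\bar V\le C$ on $I$, and $D_I\le Ch^{\alpha-1}/\bar r$. By (8),
$$D_I|F-F^{\rm lin}|\le Ch^\alpha B^2r\le CwN^{-\alpha}\quad\text{on }I^\circ .$$
Let $D$ be diagonal, with $D_{ii}=D_I$ if $X_i\in I^\circ$ for a regular block $I$, and $D_{ii}=0$ otherwise. Put $U_i=D_{ii}(F^{\rm lin}-f^*)(X_i)/\sigma$, read as zero when $D_{ii}=0$. Then $U$ is Gaussian under $\Pi$, and $|Du-U|\le Cw\sqrt N$ on the class.

*Step 3: the covariance.* Take $e_Q\in H_0^s(Q)$ for each retained cell $Q\subset I$. Define $\zeta_j$ on $\bar G_{j-1}(Q)$ by
$$\zeta_j\circ\bar G_{j-1}=\frac{\bar b_j(x_Q)}{\bar V(x_Q)}\cdot\frac{\bar G_j'}{\bar G_J'}\cdot\frac{e_Q}{D_I},$$
and set it to zero elsewhere. By Step 1 these intervals have disjoint interiors, so $\zeta_j\in H^s(\mathbb R)$. The linear part of $U$ sends $\zeta$ to $\sum_QT_Qe_Q$.

Differentiate $\zeta_j$ $s$ times. By (12), each derivative that does not fall on $e_Q$ costs a relative factor $O(1/h)$, while Poincaré's inequality gains a factor $q$. Such terms have relative size $O(q/h)=O(w)$. The lower-order terms of (1) have relative size $O(w^2)$, because $|\bar G_{j-1}(Q)|\le Cw$. Therefore
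$$\|\zeta\|_{\mathcal H}^2\le(1+Cw)\sum_Q\sum_j\frac{\bar b_j(x_Q)^2}{\bar V(x_Q)^2}\,\frac{\|e_Q^{(s)}\|_2^2}{D_I^2\,\bar b_j(x_Q)}=\sum_Q\frac{\|e_Q^{(s)}\|_2^2}{W_Q},$$
where $W_Q=D_I^2\bar V(x_Q)/(1+Cw)$. Set $W_Q=0$ on the other cells. By (F6), $\operatorname{Cov}(U)\succeq\Gamma_W$. Also, $D$ commutes with $\Gamma_W$.

*Step 4: summation.* By Lemma C.2, the retained cells cover $\{|f^{*\prime}|\ge2\varepsilon\}$ up to measure $O(w\ln n)$. With (13), this gives $\mathcal E[W]\ge\mathcal E^\varepsilon(\theta)-Cw\ln n$ for every $\theta$ in the class.

Apply Lemma A.2 with $2t$ in place of $t$, and then Lemma A.1. Given the design, with probability at least $1-2e^{-t}$, every class satisfies
$$\ln Z_n(\text{class})\le-N\sup_{\theta\in\text{class}}\mathcal E^\varepsilon(\theta)+CNw\ln n .$$
Summing over the classes that meet $\mathcal S$ completes the proof. ∎

## D Proofs for Section 4

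Throughout, take $C_0>\mathcal E_J+1$.

*Proof of Theorem 4.1.* Take $2\varepsilon=\min|f^{*\prime}|$. Proposition 3.1 and $V^+\ge2V_*$ give
$$\mathcal E^\varepsilon(\theta)\ge\mathcal E_J+c\,\Delta(\theta)^2 .$$
Proposition B.1 with $\gamma_j=g_j$ gives $\ln Z_n(\Theta)\ge-N\mathcal E_J-CN\epsilon_n^2$ w.h.p. Proposition C.1 with $\mathcal S=\Theta$ gives the matching upper bound. With $\mathcal S=\{\Delta>M\epsilon_n\}$, it shows that the posterior mass of $\mathcal S$ is at most $o(1)+\exp\{-(cM^2-C)N\epsilon_n^2\}$. ∎

*Proof of Theorem 4.2.* The conditions on $\alpha$ give $\delta(\alpha-1)>1/2$. Put $t=N^{-\delta'}$ and $\ell=wt^{-2}\ln^2n$, with $\delta'>0$ so small that
$$\ell+\sqrt N\,\ell^{\alpha-1}\le t .$$
With posterior probability tending to one, $\Delta(\theta)\le M\epsilon_n$ and the conclusions of Lemmas C.1 and C.2 hold. By Markov's inequality and (11), we then have $\big||G_j'|-g_j\big|\le t$ for all $j\le J$, outside a set of measure $o(\ell)$.

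Suppose inductively that $|G_{j-1}'|=g_{j-1}+O(t)$ everywhere, so that $G_{j-1}$ is bi-Lipschitz. Let $I\subset[0,1]$ be any interval of length $\ell$, and put $T=G_{j-1}(I)$. Let $b\asymp1$ be a value of $g_j/g_{j-1}$ on $I$. Then $|f_j'|=b+O(t)$ on at least half of $T$.

By Lemma C.1 and Taylor's theorem, $f_j'$ is within $C\sqrt N\ell^{\alpha-1}\le Ct$ of a polynomial $P$ of degree at most $s-2$ on $T$. Applying (F5) to $P^2-b^2$ gives $|f_j'|=b+O(t)$ on all of $T$. This closes the induction.

Each $G_j'$ is continuous and does not vanish, so it has constant sign. Integrating gives the claim for $j<J$. For $j=J$, the sign and the additive constant are fixed by (11). ∎

*Proof of Theorem 4.3.* Apply Proposition B.1 with $\gamma_j=c_j\big((f^{*\prime})^2+\varepsilon^2\big)^{\beta_j/2}$. Since (2) is nondecreasing in $(f^{*\prime})^2$, this choice has
$$V\le v_*\big((f^{*\prime})^2+\varepsilon^2\big)^{1-\beta_1}.$$
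Apply Proposition C.1 in Case I. As $\varepsilon\to0$, both bounds on $N^{-1}\ln Z_n(\Theta_{\rm inj})$ tend to $-\mathcal E_J$.

Given $t>0$, choose $\varepsilon_0$ so that $\{|f^{*\prime}|<2\varepsilon_0\}$ has measure at most $t^2/2$. For $\varepsilon\le\varepsilon_0$ and $\Delta(\theta)>t$, Proposition 3.1 gives
$$\mathcal E^\varepsilon(\theta)\ge\mathcal E\big[V_*\mathbf 1\{|f^{*\prime}|\ge2\varepsilon\}\big]+c(\varepsilon_0)\,t^2 .$$
For small $\varepsilon$ the right side exceeds $\mathcal E_J$, so the posterior mass of $\{\Delta>t\}$ vanishes. ∎

*Proof of Corollary 4.1.* Let $v$ be the common value of the $v_j$. Then $\ln(v_*/v)$ is the entropy of $(\pi_j)$. A geometric law on $\{0,1,\dots\}$ with mean $z$ has entropy $\varphi(z)=(1+z)\ln(1+z)-z\ln z$.

Divide a geometric variable of ratio $1/\alpha$ by $J$. The remainder has probabilities $(\pi_j)$. The quotient is independent of it and is geometric with mean $z=1/(\alpha^J-1)$. Since $\beta_1=(\alpha-1)z$,
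$$\ln V_*=\ln v+\varphi\Big(\frac1{\alpha-1}\Big)-\varphi(z)+\big(2-2(\alpha-1)z\big)\ln|f^{*\prime}| .$$
Regard $J$ as real. This expression is strictly convex in $z$, with $z$-derivative $(J^\circ(x)-J)\ln\alpha$. Hence $\mathcal E_J$ is strictly convex in $z$. It decreases in $J$ for $J<\min J^\circ$ and increases for $J>\max J^\circ$. This locates the minimizers.

By Theorem 4.1, the posterior odds of depth $J$ against depth $J'$ are $\exp\{-N(\mathcal E_J-\mathcal E_{J'}+o_P(1))\}$. ∎

*Proof of Corollary 4.2.* The tilting factor is at most one, so Proposition C.1 still bounds the tilted integrals. In Proposition B.1, choose $T$ to contain the domain of the penalty. The factor is then at least $\exp(-C\max_j\eta_{j,n})=e^{-o(N)}$ on $\bar\theta+\mathcal K$. Repeat the proof of Theorem 4.1 with $\mathcal S=\{\Delta>t\}$. ∎

## E Proof of Theorem 5.1

*Step 1: prior mass near a thin tube.* Fix $\alpha'\in(1,\alpha)$, and let $Z$ be one of the Matérn coordinates. With probability at least $1/2$, its $C^{\alpha'}$ norm on a unit cube is at most $C$. Rounding Taylor coefficients splits this event into $t^{-C}$ pieces, each of uniform diameter at most $t$ on a cube of side $ct^{1/\alpha'}$. By (F1), the centered $t$-ball on that cube has mass at least $t^{C}/2$. By (F4) and stationarity, for small $t$,
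$$\mathbb P\Big(\sup_A|Z|\le t\Big)\ge t^{Ck}\quad\text{if $A$ is covered by $k$ cubes of side }t^{1/\alpha'}. \tag{14}$$

Put $\tau=\epsilon^{-b}$ with $0<b<1-1/\alpha'$. Let $A$ be the sup-norm $J\tau\epsilon$-neighborhood of the segment $\{(\tau f^*(x),0,\dots,0):x\in[0,1]^d\}$. It is covered by $C\tau\epsilon^{-1/\alpha'}$ cubes of side $\epsilon^{1/\alpha'}$. Require that

- $f_1$ is within $\tau\epsilon$ of $(\tau f^*,0,\dots,0)$ on $[0,1]^d$;
- $f_j$ is within $\epsilon$ of the identity on $A$, for $1<j<J$;
- $f_J$ is within $\epsilon$ of $y\mapsto y_1/\tau$ on $A$.

Then $\|F-f^*\|_\infty\le J\epsilon$. After smooth cutoff, the centers have squared norm at most $C\tau^{d+2}$ in the RKHS $H^{\alpha+d/2}(\mathbb R^d)$. By (F1) and (14), the negative log probability of these requirements is at most
$$C\tau^{d+2}+C\ln(1/\epsilon)\big[(\tau\epsilon)^{-d/\alpha'}+\tau\epsilon^{-1/\alpha'}\big].$$
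Choose $b$ small and then $\alpha'$ close to $\alpha$. Because $d\ge2$, this is at most $\epsilon^{-\beta}$ for some $0<\beta<d/\alpha$.

Take $\epsilon=n^{-1/(2+\beta)}$. Restrict $Z_n$ to the event just constructed. Jensen's and Chebyshev's inequalities give $\ln Z_n(\Theta)\ge-Cn\epsilon^2$ w.h.p. For $\rho<1$, we also have
$$\mathbb Ee^{\rho\mathcal L(u)}\le\exp\Big\{-cn\int\min\{1,(F-f^*)^2\}\Big\}.$$
The posterior therefore concentrates on
$$\int\min\{1,(F-f^*)^2\}\le C\epsilon^2. \tag{15}$$
It also gives vanishing mass to any set whose negative log prior mass is of larger order than $n\epsilon^2=\epsilon^{-\beta}$.

*Step 2: moderate Lipschitz constants are too costly.* Put $\Lambda=n^\kappa$ and $\eta=\epsilon\ln n$, and define $\ell$ by $\ell^\alpha=\Lambda\eta\ln n$. For small $\kappa$, we have $\ell^{-d}\gg\epsilon^{-\beta}$.

After relabeling coordinates, $|\partial_1f^*|\ge c$ on some subcube. In it, place $k\asymp\ell^{-d}$ disjointly supported translates $\chi_i$ of a smooth bump at scale $\ell$, with $\chi_i=1$ on a cube $Q_i$ of side $\ell$. Interpolation between integer Sobolev norms gives
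$$\Big\|\sum_iz_i\chi_i\Big\|_{H^{\alpha+d/2}}^2\le C\ell^{-2\alpha}\sum_iz_i^2 .$$
The covariance of each coordinate of $f_1$ thus dominates $c^2\ell^{2\alpha}\sum_i\chi_i\otimes\chi_i$. In distribution,
$$f_1=m+c\,\ell^\alpha\sum_{i\le k}\zeta_i\chi_i,$$
where the $\zeta_i\sim N(0,I_d)$ and the continuous Gaussian field $m$ are independent.

Condition on $m$ and on $F_{>1}=f_J\circ\cdots\circ f_2$. If $f_1$ is $\Lambda$-Lipschitz, then so is $m$ on every $Q_i$. We may therefore assume this property of $m$.

Cut the lines in $Q_i$ parallel to the first axis into segments of length between $\ell^\alpha/\Lambda$ and $2\ell^\alpha/\Lambda$. As $x$ ranges over one segment, the densities of $m(x)+c\ell^\alpha\zeta_i$ have a common envelope with bounded integral. For each $y$, the points of the segment with $|F_{>1}(y)-f^*(x)|\le\eta$ have length at most $C\eta$. By Fubini's theorem, the expected fraction of $Q_i$ on which $|F-f^*|\le\eta$ is at most
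$$C\Lambda\eta/\ell^\alpha=C/\ln n .$$

These fractions are conditionally independent. Under (15), at least half of them exceed $1/2$. The prior probability that $f_1$ is $\Lambda$-Lipschitz and (15) holds is therefore at most $2^k(C/\ln n)^{k/2}$. Since $k\gg\epsilon^{-\beta}$, Step 1 completes the proof. ∎
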